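# Automatic Connectionist Regression: Delete-One Cross-Validation Can Fail to Learn a Two-Unit Network from Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—*White (1990) proved that least squares networks sized by delete-one cross-validation are consistent when the smallest permitted size is forced to infinity. He suggested that this lower control might be removable. We show that it is removable for independent observations, but not for the mixing observations that his theorem also covers. We construct a stationary 2-dependent process whose regression function is a network with r inputs and two logistic hidden units. If the weight bound is nᵃ, with 2/(r − 2) < a < 1/4, cross-validation selects one hidden unit with a limiting probability that can be made arbitrarily close to one. Mean squared error is then at least twice the optimum. This holds for every choice of global least squares solutions. For logistic network targets and geometrically mixing data, within White's growth conditions, the lower control is removable in every input dimension if and only if the weight bound grows more slowly than every power of n. With such bounds it is also removable for arbitrary regression functions, provided the responses contain an independent noise component.*

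**Keywords**—Cross-validation, Feedforward networks, Mixing, Nonparametric regression, Inconsistency.

## 1. INTRODUCTION

White (1990) established that single hidden layer networks can learn an arbitrary regression function from bounded observations that are independent or geometrically mixing. His Theorem 3.4 lets delete-one cross-validation (Stone, 1974) choose the number of hidden units between two deterministic controls. The upper control prevents overfitting, and the lower control, which must tend to infinity, prevents underfitting. Any choice between them is consistent, so the theorem does not test cross-validation itself. White remarked that the lower control might be unnecessary and left the matter open. This paper takes up that question.

For independent data the lower control can be dropped, by a short argument. Our main result is that under White's mixing assumption it cannot. The example has bounded data, logistic units, a regression function that is itself a small network, and independence at lags of three or more. Cross-validation prefers an inadequate network to every adequate one, however large the sample. For network targets we also determine exactly which weight bounds exclude such examples in all dimensions: those of order $n^{o(1)}$.

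Later consistency and rate theorems, such as those of Lugosi and Zeger (1995), Chen and White (1999), and Brown (2024), prescribe network size as a function of $n$. Plutowski, Sakata, and White (1994) and Kearns and Ron (1999) justify cross-validation for independent samples. The closest negative results concern kernel smoothers, where correlated errors distort the cross-validated bandwidth (Altman, 1990; Chu & Marron, 1991; Hart, 1991). The tendency of negative correlation to favor oversmoothing is known from that work, and we exploit it. What is new here is that the distortion does not vanish even when the number of weights is fixed, and that it affects all correct architectures while sparing an incorrect one. We know of no earlier answer to White's question under dependence.

## 2. HEURISTICS

This section is informal. Overfitting is already excluded by the upper control, so cross-validation can fail only by stopping at a network that is too small. For this, it must overstate the error of every larger network by an amount that does not vanish. A fixed linear model with bounded regressors does not behave this way, because one observation moves its fit by $O(1/n)$.

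A hidden unit with large input weights is more sensitive. If inputs lie on a sphere, the unit can respond to one of them and ignore the others. Suppose that each such input occurs twice in succession, with errors $+1/4$ and $-1/4$. In the full sample the errors cancel. If the second observation is deleted, a spare unit fits the first one exactly. The deleted observation is then missed by $1/2$ instead of $1/4$.

This alone does no harm. If only networks with spare units are penalized, cross-validation picks the smallest correct network. We must therefore make that network sensitive too.

We do so by placing a little probability at a remote input. The smallest correct network needs one unit to fit this point. That unit has only to separate the point from the other inputs, so its hyperplane can be tilted to graze the sphere anywhere. It does its own work and also acts as a spare. A network with one unit fewer gives up on the remote point. Its units are all tied down by the bulk of the data, so it is scored fairly and wins.

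With small weights a fixed network cannot isolate one input. Deleting an observation can then matter only by tipping the balance between distinct, nearly tied minima. Our positive results for mixing data exclude such ties.

## 3. CONSISTENCY AND INCONSISTENCY OF CROSS-VALIDATED SIEVE ESTIMATORS

We adopt White's assumptions, omitting the lower control.

**ASSUMPTION A.1.** *The process $Z_t=(Y_t,X_t)$ is stationary with values in $[0,1]\times[0,1]^r$, and either* (i) *it is i.i.d., or* (ii) *its strong mixing coefficients satisfy $\alpha(k)\le\alpha_o\rho_o^k$ for some $\alpha_o>0$ and $0<\rho_o<1$.* □

Case (ii) includes geometric $\phi$-mixing. In particular it includes *2-dependent* processes, for which $\{Z_s:s\le t\}$ and $\{Z_s:s\ge t+3\}$ are independent.

Let $\mu$ be the law of $X_t$, let $\rho$ be the $L^2(\mu)$ metric, and put $\theta_o(X_t)=E(Y_t|X_t)$ and $\varepsilon_t=Y_t-\theta_o(X_t)$. With $\sigma^2=E\varepsilon_t^2$, define

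$$Q_n(\theta)=n^{-1}\sum_{t=1}^n[Y_t-\theta(X_t)]^2,\qquad \bar Q(\theta)=EQ_n(\theta)=\sigma^2+\rho(\theta,\theta_o)^2 .$$

A *network with $q$ units* is a function

$$\theta(x)=\beta_0+\sum_{j=1}^q\beta_j\,\psi\Big(\gamma_{j0}+\sum_{i=1}^r\gamma_{ji}x_i\Big).$$

Let $T(q,\Delta)$ consist of those with $\sum_{j=0}^q|\beta_j|\le\Delta$ and $\sum_{j=1}^q\sum_{i=0}^r|\gamma_{ji}|\le q\Delta$. These sets increase with $q$ and $\Delta$.

**ASSUMPTION A.2.** *The activation $\psi$ is Lipschitz, satisfies $|\psi|\le1$, and is a squashing function or $l$-finite in the sense of White (1990).* □

The logistic function $\psi(u)=1/(1+e^{-u})$ qualifies.

**ASSUMPTION A.3.** *The sequences $\bar q_n$ and $\Delta_n$ increase to infinity, $\Delta_n=o(n^{1/4})$, and either* (i) *$\bar q_n\Delta_n^4\log(\bar q_n\Delta_n)=o(n)$, or* (ii) *$\bar q_n\Delta_n^2\log(\bar q_n\Delta_n)=o(n^{1/2})$.* □

Let $\hat\theta_n^q$ minimize $Q_n$ over $T(q,\Delta_n)$, and let $\hat\theta^q_{n(t)}$ minimize $\sum_{s\ne t}[Y_s-\theta(X_s)]^2$ over the same set. Minimizers exist by compactness. Ties may be broken in any measurable way, provided $\hat\theta^q_{n(t)}$ depends only on the retained observations. Put

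$$C_n(q)=n^{-1}\sum_{t=1}^n[Y_t-\hat\theta^q_{n(t)}(X_t)]^2 .$$

Given a choice set $N_n\subseteq\{1,\dots,\bar q_n\}$, let $\hat q_n$ minimize $C_n$ over $N_n$, and put $\tilde\theta_n=\hat\theta_n^{\hat q_n}$. *Consistency* means that $\rho(\tilde\theta_n,\theta_o)\to0$ in probability. White proves it for $N_n=\{\underline q_n,\dots,\bar q_n\}$ with $\underline q_n\to\infty$. We call $\tilde\theta_n$ *automatic* when $N_n=\{1,\dots,\bar q_n\}$.

Our main result is the following.

**THEOREM 3.1.** *Let $\psi$ be logistic, $m\ge1$, $r\ge\max(3,m+1)$, and $0<\delta<1$. There is a 2-dependent process satisfying* A.1(ii)*, with $\sigma^2>0$, whose regression function is a network with $m+1$ units and which has the following properties.*

(a) *Every network $\theta$ with at most $m$ units, whatever its weights, has $\bar Q(\theta)\ge2\sigma^2$.*

(b) *Given* A.3(ii)*, let $q_n>m$ be integers such that*

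$$n\,(q_n\Delta_n)^{-(r-2)/2}\to0. \tag{3.1}$$

*Then, for every choice of least squares solutions,*

$$\liminf_n P\Big[C_n(m)<\inf_{q\ge q_n}C_n(q)\Big]\ge1-\delta .$$

*If* (3.1) *holds only along a subsequence, the conclusion holds along that subsequence.* □

The process does not depend on $n$ or on the weight bounds. Two choices of $q_n$ are of particular interest.

**COROLLARY 3.2.** *For the process of Theorem 3.1, given* A.3(ii)*, we have $\liminf_nP[\bar Q(\tilde\theta_n)\ge2\sigma^2]\ge1-\delta$ in each of these cases:*

(a) *$\Delta_n=n^a$ with $2/(r-2)<a<1/4$, and $N_n$ contains $m$ for all large $n$;*

(b) *$m=1$, $r\ge7$, $\Delta_n=\log n$, $\bar q_n=\lceil n^{0.45}\rceil$, and $N_n=\{1\}\cup\{q:\bar q_n/2\le q\le\bar q_n\}$.* □

Because $m$ is arbitrary, part (a) shows that no bounded lower control can replace $\underline q_n\to\infty$ in White's theorem. The automatic estimator already fails with eleven inputs. Part (b) uses the kind of growth rates and search range that White proposes for applications. Adding the single candidate $q=1$ to that range destroys consistency.

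We turn to the cases in which the lower control can be dropped.

**THEOREM 3.3.** *Given* A.1(i), A.2, *and* A.3(i)*, the automatic estimator is consistent.* □

Say that the responses have an *independent noise component* if $Y_t=U_t+\eta_t$, where the $\eta_t$ are bounded, nonconstant, i.i.d., and independent of the whole process $\{(U_t,X_t)\}$.

**THEOREM 3.4.** *Given* A.1(ii), A.2, *and* A.3(ii)*, let $\Delta_n=O(n^a)$. The automatic estimator is consistent if either*

(i) *$\theta_o$ is a network and $a<1/(2r+2)$; or*

(ii) *the responses have an independent noise component and $a<1/(12r+12)$.* □

Part (ii) places no restriction on $\theta_o$, and the user can supply the noise. Replacing $Y_t$ by $(Y_t+\eta_t)/2$, for independent fair bits $\eta_t$, preserves A.1(ii) and changes $\theta_o$ by a known affine map.

Theorems 3.1 and 3.4 together give an exact condition.

**COROLLARY 3.5.** *Let $\psi$ be logistic, and fix sequences satisfying* A.3(ii)*. The automatic estimator is consistent for every $r$, and every process satisfying* A.1(ii) *whose regression function is a network, if and only if $\log\Delta_n=o(\log n)$.* □

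## 4. THEORETICAL FOUNDATIONS

We use two facts from White (1990, Lemma 3.2 and the proofs of Theorems 3.3 and 3.4). Under A.2, networks are dense in $L^2(\mu)$. Under A.2 and corresponding cases of A.1 and A.3,

$$D_n\equiv\sup_{\theta\in T(\bar q_n,\Delta_n)}|Q_n(\theta)-\bar Q(\theta)|\to0\quad\text{in probability.}\tag{4.1}$$

Take $n$ large enough that $\Delta_n\ge1$, so that each squared error is at most $4\Delta_n^2$. Define the set of near minimizers

$$M_n(q)=\{\theta\in T(q,\Delta_n):Q_n(\theta)\le Q_n(\hat\theta_n^q)+4\Delta_n^2/n\}.$$

The first lemma is standard. Kearns and Ron (1999) use its first assertion much as we do in Theorem 3.3.

**LEMMA 4.1.** *For every $q$ and $t$, $C_n(q)\ge Q_n(\hat\theta_n^q)$ and $\hat\theta^q_{n(t)}\in M_n(q)$. Consequently,*

$$\bar Q(\tilde\theta_n)\le\min_{q\in N_n}C_n(q)+D_n,\tag{4.2}$$

$$\bar Q(\hat\theta^q_{n(t)})\le\inf_{T(q,\Delta_n)}\bar Q+2D_n+4\Delta_n^2/n\qquad(q\le\bar q_n).\quad\square\tag{4.3}$$

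Cross-validation evaluates a different function at each input. The next lemma controls such an average through the empirical norm, $\|f\|_n^2=n^{-1}\sum_sf(X_s)^2$.

**LEMMA 4.2.** *Let $f_1,\dots,f_n$ be $\Lambda$-Lipschitz for the maximum norm on $[0,1]^r$, with $\|f_t\|_n\le R$. For every integer $K\ge1$,*

$$n^{-1}\sum_tf_t(X_t)^2\le2\Lambda^2K^{-2}+2K^rR^2.\quad\square$$

We therefore need the near minimizers to be close together. For i.i.d. samples, results of this kind are due to Caponnetto and Rakhlin (2006). Part (ii) below takes its randomness from the noise alone, using the replacement method for maxima of Chatterjee (2005).

**LEMMA 4.3.** *Given* A.1(ii), A.2, *and* A.3(ii)*, fix $q$ and let $R_n$ be the $\|\cdot\|_n$-diameter of $M_n(q)$.*

(i) *If $\theta_o$ is a network with $q$ units, then $R_n^2=O_p(\Delta_n^2n^{-1}\log^3n)$.*

(ii) *If the responses have an independent noise component, then $R_n^2=O_p(\Delta_n^2n^{-1/6}\log^2n)$.* □

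Finally, the example requires that the undersized network be tied down. Let $\psi$ be logistic, let $d\ge\max(2,m)$, and put

$$g(v)=\frac14+\frac1{4m}\sum_{j=1}^m\psi(v_j),\qquad v\in\mathbb R^d .$$

Let $\nu$ be the uniform distribution on the Euclidean ball $\{|v|\le1/2\}$. For a network $\theta(v,z)$ on $\mathbb R^d\times\mathbb R$, write $b(\theta)=\|\theta(\cdot,0)-g\|_{L^2(\nu)}$.

**LEMMA 4.4.** *There are $b_o,c_o>0$, depending only on $m$ and $d$, such that every logistic network with $m$ units and $b(\theta)\le b_o$ satisfies*

$$\sup_{|v|\le1}|\theta(v,0)-g(v)|\le c_o\,b(\theta),\qquad \sup_{v,z}\theta(v,z)\le\tfrac12+c_o\,b(\theta).\quad\square$$

This is related to the identifiability results of Sussmann (1992) and Fukumizu (1996). No bound on the weights is assumed, so the proof must also exclude weights that escape to infinity.

## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

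White's lower control is unnecessary for independent data and necessary under his conditions for mixing data. For logistic network targets, subpolynomial weight growth is exactly what allows it to be dropped in every dimension.

Several questions remain. For a given $r\ge11$ and network targets, we locate the critical exponent of the weight bound only between $1/(2r+2)$ and $2/(r-2)$. We do not know whether Theorem 3.4(ii) holds without independent noise, or whether such noise permits the full range of weight bounds. Our example uses exactly cancelling errors and global minimization, so it says nothing about local training methods. Finally, we have not studied block deletion (Burman, Chow, & Nolan, 1994), which would remove both members of each pair in the example.

## MATHEMATICAL APPENDIX

The proofs of the lemmas of Section 4 do not use the theorems of Section 3. The letter $c$ denotes positive constants that do not depend on $n$.

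**Proof of Theorem 3.1.**

*Step 1: The process.* Put $d=r-1$. Describe $x\in[0,1]^r$ by $(v,z)$, where $v_i=2x_i-1$ for $i\le d$ and $z=x_r$. Let $x^*$ be the point with $v=0$ and $z=1$. Define

$$\theta_o(v,z)=g(v)+\psi(z\log3)-\tfrac12 .$$

This is a network with $m+1$ units. It satisfies $\theta_o(v,0)=g(v)\in(1/4,1/2)$ and $\theta_o(x^*)=g(0)+1/4=5/8$.

Let $0<p\le\min(1/24,\delta/2)$. Its value is fixed in Step 2. Take three independent i.i.d. sequences indexed by the integers:

- $A_t\in\{0,1\}$, with $P[A_t=1]\,P[A_t=0]=p$;
- $V_t$, uniform on the unit sphere of $\mathbb R^d$;
- $W_t$, equal to $x^*$ with probability $10p/(1-2p)$, and otherwise to $(v,0)$ with $v$ drawn from $\nu$.

Call $(t,t+1)$ a *pair* if $A_t=1$ and $A_{t+1}=0$. Distinct pairs are disjoint. On a pair set

$$X_t=X_{t+1}=(V_t,0),\qquad\varepsilon_t=\tfrac14,\qquad\varepsilon_{t+1}=-\tfrac14 .$$

At all other times set $X_t=W_t$ and $\varepsilon_t=0$. Put $Y_t=\theta_o(X_t)+\varepsilon_t\in[0,1]$.

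Each $Z_t$ is a fixed function of the variables with indices $t-1,t,t+1$, so the process is stationary and 2-dependent. The measure $\mu$ gives mass $2p$ to the sphere, $10p$ to $x^*$, and $1-12p\ge1/2$ to the ball. Given an input on the sphere, the two errors are equally likely. Hence $\theta_o$ is the regression function, and $\sigma^2=p/8$.

*Step 2: Networks with $m$ units.* In this step $O(\cdot)$ refers to $p\to0$, with constants depending only on $m$ and $d$. Let $\mathcal K$ be the set of networks with $m$ units such that $\rho(\theta,\theta_o)^2\le10p(1/64+\sqrt p)$. Each $\theta\in\mathcal K$ satisfies

$$\tfrac12b(\theta)^2+10p\,[\tfrac58-\theta(x^*)]^2\le10p\,(\tfrac1{64}+\sqrt p).\tag{M.1}$$

Thus $b(\theta)=O(\sqrt p)$. For small $p$, Lemma 4.4 gives $\theta(x^*)\le1/2+O(\sqrt p)$, so

$$[\tfrac58-\theta(x^*)]^2\ge\tfrac1{64}-O(\sqrt p).\tag{M.2}$$

Every network with at most $m$ units, whether in $\mathcal K$ or not, therefore has $\rho(\theta,\theta_o)^2\ge10p/64-O(p^{3/2})$. This exceeds $p/8$ for small $p$, which proves (a).

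Substituting (M.2) in (M.1) gives $b(\theta)^2=O(p^{3/2})$. By Lemma 4.4, there is $u=O(p^{3/4})$ such that $|\theta-\theta_o|\le u$ on the sphere and the ball, for all $\theta\in\mathcal K$.

Consider the network $g(v_1+kz,\dots,v_d+kz)$, which has $m$ units. It equals $\theta_o$ when $z=0$, and its value at $x^*$ tends to $1/2$ as $k\to\infty$. Hence

$$\limsup_n\ \inf_{T(m,\Delta_n)}\rho(\theta,\theta_o)^2\le10p/64 .$$

By (4.1) and (4.3), with probability tending to one all $n$ networks $\hat\theta^m_{n(t)}$ lie in $\mathcal K$. The squared deleted residual is then at most $(1/4+u)^2$ on the sphere, $u^2$ on the ball, and $1/64+\sqrt p$ at $x^*$. By the law of large numbers,

$$C_n(m)\le2p(\tfrac14+u)^2+u^2+10p(\tfrac1{64}+\sqrt p)+o_p(1).$$

The nonrandom part is $9p/32+O(p^{3/2})$. Fix $p$ small enough that (a) holds and

$$P[C_n(m)\le0.3\,p]\to1.\tag{M.3}$$

*Step 3: Larger networks.* Let $E_n$ be the event that neither $(0,1)$ nor $(n,n+1)$ is a pair, so that $P(E_n)\ge1-2p\ge1-\delta$.

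For any $\theta$ write $f=\theta-\theta_o$. An unpaired observation contributes $f(X_s)^2$ to the sum of squares, and a complete pair contributes $1/8+2f(X_s)^2$. Suppose that $E_n$ occurs and that $t$ belongs to a pair $I$. Up to an additive constant, the sum of squares with $t$ deleted is

$$J_t(\theta)=[\varepsilon_t+f(X_t)]^2+\sum_{s\le n,\ s\notin I}f(X_s)^2,\tag{M.4}$$

because the retained member of $I$ has input $X_t$ and error $-\varepsilon_t$.

Let $q\ge q_n$, and put $\hat f=\hat\theta^q_{n(t)}-\theta_o$. The deleted residual is $\varepsilon_t-\hat f(X_t)$.

Suppose first that $\varepsilon_t=1/4$. For large $n$ we have $\theta_o\in T(q,\Delta_n)$, and $J_t(\theta_o)=1/16$. Hence $|1/4+\hat f(X_t)|\le1/4$, so $\hat f(X_t)\le0$. The squared deleted residual is at least $1/16$.

Suppose next that $\varepsilon_t=-1/4$, and write $X_t=(\xi,0)$. Fix $H>0$, put $\Gamma=q_n\Delta_n/(12\sqrt d)$, and define

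$$\theta^\xi(v,z)=g(v)+\tfrac14\,\psi\big(\Gamma(\xi\cdot v-1+2z)+H\big).$$

This network has $m+1$ units, and its output weights have sum norm $3/4$. In the original coordinates its input weights have sum norm at most

$$3m+(3\sqrt d+3)\Gamma+H\le3m+H+q_n\Delta_n/2 .$$

For large $n$ it therefore lies in $T(q,\Delta_n)$ for every $\xi$ and every $q\ge q_n$.

We bound $f^\xi=\theta^\xi-\theta_o$ using $\psi(y)\le e^y$ and $1-\psi(y)\le e^{-y}$:

- at $X_t$, $|f^\xi-1/4|\le e^{-H}$;
- at $x^*$, $|f^\xi|\le e^{-\Gamma}$;
- on the ball, $|f^\xi|\le e^{H-\Gamma/2}$;
- at a point $v$ of the sphere, $|f^\xi|\le e^{H-\Gamma(1-\xi\cdot v)}$.

Given $\{A_s\}$ and $\xi$, the input of any other pair is uniform on the sphere. For uniform $V$ we have $1-\xi\cdot V=|V-\xi|^2/2$, so $P[1-\xi\cdot V\le y]\le cy^{(d-1)/2}$. Integration gives $Ee^{-2\Gamma(1-\xi\cdot V)}\le c\Gamma^{-(d-1)/2}$. Writing $J_t^*=J_t(\theta^\xi)$, we obtain from (3.1)

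$$E[J_t^*\mid\{A_s\}]\le e^{-2H}+ne^{2H}\big(e^{-\Gamma}+c\Gamma^{-(r-2)/2}\big)=e^{-2H}+o(1),\tag{M.5}$$

uniformly in $t$.

Optimality and (M.4) give $|\hat f(X_t)-1/4|\le\sqrt{J_t^*}$. The deleted residual is thus within $\sqrt{J_t^*}$ of $-1/2$, and its square is at least $1/4-\sqrt{J_t^*}$.

Neither bound depends on $q$ or on how ties are broken. If the sample contains $k_n$ pairs, then on $E_n$

$$\inf_{q\ge q_n}C_n(q)\ge\frac5{16}\,\frac{k_n}n-\frac1n\sum_{t:\ \varepsilon_t=-1/4}\sqrt{J_t^*}.$$

Here $k_n/n\to p$ in probability. By (M.5), the subtracted term has expectation at most $e^{-H}+o(1)$. Since $H$ is arbitrary and $5/16>0.31$, Markov's inequality gives

$$P\Big[E_n\cap\Big\{\inf_{q\ge q_n}C_n(q)<0.31\,p\Big\}\Big]\to0 .$$

Together with (M.3), this proves (b). The same argument applies along a subsequence. □

**Proof of Corollary 3.2.** In case (a), condition (3.1) holds with $q_n=m+1$. In case (b), it holds with $q_n=\lceil\bar q_n/2\rceil$, because $0.45\times5/2>1$. In both cases the event of Theorem 3.1(b) forces $\hat q_n\le m$, and Theorem 3.1(a) applies. □

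**Proof of Theorem 3.3.** Take $q=\bar q_n$ and fix $\epsilon>0$. Let $G_t$ be the event that $\bar Q(\hat\theta^q_{n(t)})\le\sigma^2+\epsilon$, and put

$$C_n^*=n^{-1}\sum_t[Y_t-\hat\theta^q_{n(t)}(X_t)]^2\,1_{G_t}.$$

Since $Z_t$ is independent of $\hat\theta^q_{n(t)}$, we have $EC_n^*\le\sigma^2+\epsilon$. By denseness, (4.1), and (4.3), $P[C_n^*=C_n(\bar q_n)]\to1$.

Lemma 4.1 gives $C_n(\bar q_n)\ge\sigma^2-D_n$, so $E(\sigma^2-C_n^*)^+\to0$ by bounded convergence. Therefore $E(C_n^*-\sigma^2)^+\le\epsilon+o(1)$, and

$$P[C_n(\bar q_n)>\sigma^2+\sqrt\epsilon]\le\sqrt\epsilon+o(1).$$

As $\epsilon$ is arbitrary, (4.2) gives consistency. □

**Proof of Theorem 3.4.** Fix $\epsilon>0$ and a network $\theta^*$ with $\bar Q(\theta^*)\le\sigma^2+\epsilon$. In case (i) take $\theta^*=\theta_o$. Let $q$ be its number of units. For large $n$, $q\in N_n$ and $\theta^*\in T(q,\Delta_n)$.

The functions $f_t=\hat\theta^q_{n(t)}-\hat\theta_n^q$ have Lipschitz constant at most $c\Delta_n^2$. By Lemma 4.1, $\|f_t\|_n\le R_n$. Lemma 4.2 with $K=\lceil\Delta_n^2\log n\rceil$ gives

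$$n^{-1}\sum_tf_t(X_t)^2\le c(\log n)^{-2}+c\Delta_n^{2r}(\log n)^rR_n^2 .$$

By Lemma 4.3 and the restriction on $a$, this tends to zero in probability. The triangle inequality now yields

$$C_n(q)^{1/2}\le Q_n(\hat\theta_n^q)^{1/2}+o_p(1)\le Q_n(\theta^*)^{1/2}+o_p(1).$$

Thus $C_n(q)\le\sigma^2+\epsilon+o_p(1)$, and (4.2) completes the proof. □

**Proof of Corollary 3.5.** Sufficiency follows from Theorem 3.4(i). If the condition fails, then $\Delta_n\ge n^a$ along a subsequence, for some $a>0$. Apply Theorem 3.1 along that subsequence with $m=1$, $q_n=2$, $\delta=1/2$, and $r>2+2/a$. □

**Proof of Lemma 4.1.** Let $\ell_t$ be the squared error at observation $t$, and put $S=\sum_s\ell_s$. By optimality,

$$S(\hat\theta_n^q)\le S(\hat\theta^q_{n(t)}),\qquad(S-\ell_t)(\hat\theta^q_{n(t)})\le(S-\ell_t)(\hat\theta_n^q).$$

Adding these gives $\ell_t(\hat\theta_n^q)\le\ell_t(\hat\theta^q_{n(t)})$, which proves the first assertion. The second inequality also gives $S(\hat\theta^q_{n(t)})\le S(\hat\theta_n^q)+4\Delta_n^2$. Now (4.2) and (4.3) follow from the definition of $D_n$. □

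**Proof of Lemma 4.2.** Partition the cube into $K^r$ cells of side $1/K$. Suppose the cell of $X_t$ holds $k$ observations. For each such observation $s$, we have $f_t(X_t)^2\le2\Lambda^2K^{-2}+2f_t(X_s)^2$. Averaging over them gives

$$f_t(X_t)^2\le2\Lambda^2K^{-2}+2nR^2/k .$$

Sum over the $k$ observations in the cell, then over the cells. □

**Proof of Lemma 4.3.** Write $\Delta=\Delta_n$. The weights lie in a cube of fixed dimension and side $O(\Delta)$. The map from weights to functions is $O(\Delta)$-Lipschitz for the uniform norm. Hence $T(q,\Delta)$ contains a uniform $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le c\log n$.

(i) We use Theorem 2 of Merlevède, Peligrad, and Rio (2009). For a stationary, geometrically strongly mixing sequence with $|h_t-Eh_t|\le B$, it gives

$$P\Big[\Big|\sum_{t\le n}(h_t-Eh_t)\Big|\ge x\Big]\le2\exp\Big(-\frac{cx^2}{nw+B^2+xB\log^2n}\Big).$$

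Here $w=\operatorname{var}h_1+2\sum_{k\ge1}|\operatorname{cov}(h_1,h_{1+k})|$, and $c$ depends only on the mixing rate.

For $\theta\in T(q,\Delta)$, put $f=\theta-\theta_o$, $\rho=\rho(\theta,\theta_o)$, and

$$h_t=4\varepsilon_tf(X_t)-f(X_t)^2 .$$

Then $Eh_t=-\rho^2$ and $Eh_t^2\le36\Delta^2\rho^2$, and we may take $B=24\Delta^2$. Bound the covariances by the variance up to lag $c\log n$, and by $4B^2\alpha(k)$ thereafter. This gives $nw\le cn\Delta^2\rho^2\log n+B^2$.

Take $x=n\rho^2+K\Delta^2\log^3n$ with $K\ge1$. The denominator in the exponent is at most $cx\Delta^2\log^2n$, so

$$P\Big[\sum_th_t\ge K\Delta^2\log^3n\Big]\le2n^{-cK},$$

with $c$ independent of $K$ and $\theta$. Passing to the nearest point of $\mathcal N$ changes $\sum_t h_t$ by $O(\Delta)$. A union bound with $K$ large gives $\sup_\theta\sum_th_t=O_p(\Delta^2\log^3n)$.

For large $n$ we have $\theta_o\in T(q,\Delta)$. Each $\theta\in M_n(q)$ then satisfies $\sum_t f(X_t)^2\le2\sum_t\varepsilon_tf(X_t)+4\Delta^2$. This is equivalent to $n\|f\|_n^2\le\sum_th_t+8\Delta^2$, which proves (i).

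(ii) We may assume $E\eta_t=0$. Put $s^2=E\eta_t^2>0$, and condition on $\{(U_t,X_t)\}$. No constant below depends on the conditioning. For $y\in\mathbb R^n$ define

$$F_\theta(y)=2\sum_ty_t\theta(X_t)-\sum_t[U_t-\theta(X_t)]^2,\qquad F=\max_{\theta\in\mathcal N}F_\theta .$$

The sum $nQ_n(\theta)+F_\theta(\eta)$ does not depend on $\theta$. Passing to the net changes $nQ_n$ by at most $4\Delta$. Hence $R_n\le R^*+2/n$, where $R^*$ is the $\|\cdot\|_n$-diameter of

$$\{\theta\in\mathcal N:F_\theta(\eta)\ge F(\eta)-8\Delta^2\}.$$

Let $G$ and $G^*$ be standard normal vectors, independent of each other and of the data, and let $\lambda>0$. Keep only two functions attaining the diameter. Since $E\max(A,B)=E|A-B|/2$ for centered $A$ and $B$, conditioning on $\eta$ gives

$$EF(\eta+\lambda G^*)-EF(\eta)\ge\lambda\sqrt{2n/\pi}\;ER^*-8\Delta^2.\tag{M.6}$$

To bound the left side, we first replace $\eta$ by $sG$. The function $\tau^{-1}\log\sum_{\theta\in\mathcal N}\exp(\tau F_\theta)$ is within $\tau^{-1}\log|\mathcal N|$ of $F$. Its third derivative in $y_t$ is $\tau^2$ times a third central moment of the numbers $2\theta(X_t)$, and so is at most $\tau^2(4\Delta)^3$ in absolute value.

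Replace the $\eta_t$ by the $sG_t$ one at a time. The first two moments agree, so by Taylor's theorem each replacement changes the expectation by at most $c\tau^2\Delta^3$. With $\tau=\Delta^{-1}n^{-1/3}$ we get, for every $y$,

$$|EF(\eta+y)-EF(sG+y)|\le c\Delta n^{1/3}\log n.\tag{M.7}$$

Next, $sG+\lambda G^*$ has the law of $s^*G$, where $s^*=(s^2+\lambda^2)^{1/2}\le s+\lambda^2/(2s)$. The usual bound for a Gaussian maximum gives

$$EF(s^*G)-EF(sG)\le2(s^*-s)\,E\max_{\theta\in\mathcal N}\sum_tG_t\theta(X_t)\le c\lambda^2\Delta\sqrt{n\log n}.\tag{M.8}$$

Combine (M.6)–(M.8) with $\lambda=n^{-1/12}$, recalling that $\Delta=o(n^{1/4})$. The result is $ER^*\le c\Delta n^{-1/12}\log n$, which proves (ii). □

**Proof of Lemma 4.4.** We may relabel the units, and may reverse any unit using $\psi(y)=1-\psi(-y)$. Neither operation changes the function. Suppose that $b(\theta_k)\to0$, and write

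$$\theta_k(v,0)=\beta_{0k}+\sum_{j=1}^m\beta_{jk}\,\psi(s_{jk}\,u_{jk}\cdot v+\gamma_{jk}),\qquad|u_{jk}|=1 .$$

Steps 1 and 2 show that, along a subsequence and after these operations, the weights converge to those of $g$.

*Step 1: Directions.* Pass to a subsequence on which $u_{jk}\to u_j$ for each $j$. Suppose that some coordinate vector $e_i$, $i\le m$, is parallel to no $u_j$. Put $h_{jk}=e_i-(u_{jk}\cdot e_i)u_{jk}$. This vector is orthogonal to $u_{jk}$, and its limit $h_j$ has $h_j\cdot e_i>0$.

The product of directional derivatives $\prod_j\partial_{h_{jk}}$ annihilates $\theta_k(\cdot,0)$. Integrating against smooth test functions and letting $k\to\infty$ shows that $\prod_j\partial_{h_j}g=0$ on the open ball. That is,

$$\sum_{l\le m}\Big(\prod_jh_j\cdot e_l\Big)\psi^{(m)}(v_l)=0 .$$

Differentiating in $v_i$ shows that $\psi^{(m+1)}$ vanishes on an interval, which is false. After relabeling, and absorbing signs into the $s_{jk}$, we therefore have $u_{jk}\to e_j$ for all $j\le m$.

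*Step 2: The other weights.* Change coordinates to $y_j=u_{jk}\cdot v$ for $j\le m$ and $y_j=v_j$ for $j>m$. These linear maps tend to the identity. On a small fixed cube $[-\tau,\tau]^d$, we thus have

$$\beta_{0k}+\sum_j\beta_{jk}\psi(s_{jk}y_j+\gamma_{jk})\to g(y)\quad\text{in }L^2 .$$

Fix $j$ and integrate out the other coordinates. For suitable constants $\kappa_k$,

$$\Phi_k(y)\equiv\kappa_k+\beta_{jk}\psi(s_{jk}y+\gamma_{jk})\to\Phi(y)\equiv\psi(y)/(4m)\quad\text{in }L^2[-\tau,\tau].$$

Eventually $\beta_{jk}\ne0$, and by reversal we may take $\beta_{jk}>0$. The $\Phi_k$ are monotone and $\Phi$ is continuous, so the convergence is uniform on $[-\tau/2,\tau/2]$.

The identity $\psi'=\psi(1-\psi)$ gives $\Phi_k'=P_k(\Phi_k)$ and $\Phi'=P(\Phi)$, where

$$P_k(x)=\frac{s_{jk}}{\beta_{jk}}(x-\kappa_k)(\kappa_k+\beta_{jk}-x),\qquad P(x)=x(1-4mx).$$

Thus $\Phi_k(y)-\Phi_k(0)$ is the linear combination of $\int_0^y\Phi_k^{\,l}$, $l=0,1,2$, whose coefficients are those of $P_k$. These three functions converge uniformly to the linearly independent functions $\int_0^y\Phi^l$. The coefficients of $P_k$ therefore converge to those of $P$.

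Comparing roots gives $\kappa_k\to0$ and $\beta_{jk}\to1/(4m)$. Comparing leading coefficients gives $s_{jk}\to1$. Then $\Phi_k(0)\to\Phi(0)$ gives $\gamma_{jk}\to0$. As this holds for every $j$, we also have $\beta_{0k}\to1/4$.

*Step 3: A linear bound.* At the weights of $g$, the partial derivatives of $\theta(\cdot,0)$ with respect to its weights are nonzero multiples of

$$1,\quad\psi(v_j),\quad\psi'(v_j),\quad v_i\psi'(v_j)\qquad(j\le m,\ i\le d).$$

We claim that these are linearly independent. Suppose that

$$a_0+\sum_j\big[a_j\psi(v_j)+(c_j+w_j\cdot v)\psi'(v_j)\big]=0$$

on the ball, and hence on $\mathbb R^d$ by analyticity. Fix $j$. Put $v=ye_j-sh$, where $h_j=0$ and the other coordinates of $h$ are positive, and let $s\to\infty$.

The terms with index other than $j$ tend to zero. This forces $w_j\cdot h=0$ for all such $h$, so $w_j=w_{jj}e_j$. What remains is

$$a_0+a_j\psi(y)+(c_j+w_{jj}y)\psi'(y)=0 .$$

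Letting $y\to\pm\infty$ gives $a_0=a_j=0$, and then $c_j=w_{jj}=0$. This proves the claim.

The map from weights to $L^2(\nu)$ thus has an injective derivative at the weights of $g$. In a neighborhood of those weights, the distance to them is at most $c\,b(\theta)$. By Steps 1 and 2, every network with $b(\theta)$ sufficiently small has a representation in this neighborhood.

The first inequality of the lemma follows from smoothness in the weights. In the same representation every $\beta_j$ is positive. Whatever the weights on $z$, it follows that

$$\theta\le\beta_0+\sum_{j=1}^m\beta_j\le\tfrac12+c_o\,b(\theta).\quad\square$$
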